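\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}

\title[The order book and the distance from instability]{The Order Book Holds Algorithmic Market Making a Square Root Away from Instability}
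\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rough volatility can arise when order flow with power-law memory comes close to instability. Ramachandran recently derived such order flow from desks that move their orders by stochastic gradient descent, assuming that the size of each update is frozen at its average. We ask how close to instability the desks can come when the order book is left to set these sizes. We answer this for a book with a small imbalance and desks that do not follow the trend. The spread of horizons that creates the memory turns out to create friction as well. Let $a\le1$ be the norm of the kernel, $\alpha\in(0,1)$ its tail exponent, and $\eps$ the step size divided by the number of desks per horizon. When outside information is at most of the order used in the rough scaling limit, the market amplifies it up to time $t$ by a factor of exact order $1/(1-a+t^{-\alpha}+\sqrt\eps)$. The frozen book lacks the last term. Even at $a=1$, a single update therefore sets off on average only about $\eps^{-1/2}$ times its own size. Beyond the time $\eps^{-1/(2\alpha)}$, the rescaled order flow that has a rough limit in the frozen book converges to zero. This happens precisely when the book recovers faster than the market forgets, which is the regime in which freezing was expected to be harmless.
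\end{abstract}
\maketitle

\section{Introduction}

Order flow in which each event sets off almost exactly one further event, after a delay with a heavy tail, gives rise to rough volatility \cite{JR16,EFR18}. The mean number of further events is the norm of the kernel, and in most models it is a parameter that can be sent to one. Ramachandran \cite{Ram26} proposed a market in which this norm is a property of the order book. Desks pull their orders toward targets by gradient steps, these steps move the mid price, and each desk acts more often when recent updates were large. The size of an update depends on the gap between the orders of the desk and its targets. To obtain a linear self-exciting sequence, \cite{Ram26} freezes these sizes at their averages, on the grounds that the book recovers quickly compared with the memory of the desks.

In this work we ask whether the book itself lets the market approach instability. There is a simple reason for doubt. A desk that acts more often than the others has a smaller gap, so activity is always tilted toward the desks with the smallest updates. Noise keeps creating such differences, because desks with different horizons respond to a fluctuation at different speeds. The effect is of second order in the fluctuations, but close to instability any loss matters.

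We determine the order of this loss. Let $\gamma$ be the step size, let $2N$ be the number of desks per horizon, and let $\eps=\gamma/(2N)$. Let $a\le1$ be the norm and $\alpha$ the tail exponent of the frozen kernel. The amplification $\chi(t)$ is the expected total size of the updates up to time $t$, per unit of outside information. For the frozen book it is of order $1/(1-a+t^{-\alpha})$. For the moving book we prove
\[
 \chi(t)\asymp\frac{1}{1-a+t^{-\alpha}+\sqrt\eps}
\]
whenever the rate of outside information is at most of the order required for a rough limit at time $t$ (Theorem~\ref{thm:main}). The exponent $1/2$ does not depend on $\alpha$. With more outside information, the amplification still cannot exceed the order $\eps^{-1/(1+\alpha)}$ (Theorem~\ref{thm:all}). It follows that the rough limit of \cite{Ram26} can describe the moving book only on time scales up to $\eps^{-1/(2\alpha)}$, and that freezing cannot be removed from the hypotheses of that limit theorem.

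Our results concern the protocol of \cite{Ram26} without its trend term, started from a balanced book, in the limit of a small imbalance between the targets of the two sides. This limit linearizes the weighting of depth but keeps the product of the probability of acting and the gap, which is the nonlinearity at issue. We keep the discrete steps and the finitely many desks.

\subsection{Related literature}
Three lines of work bear on our question.

\runin{Order flow close to instability}
The rough limit of heavy-tailed Hawkes processes is due to Jaisson and Rosenbaum \cite{JR16}. It has been strengthened to convergence of the intensity \cite{HXZ23} and extended to mean-field systems \cite{SX25} and to marked models in discrete time \cite{WWZ26}. Exactly critical processes are studied in \cite{HX24}. In these works the mean response to an event is fixed in advance, so the amplification diverges as the norm tends to one. The same holds in \cite[Proposition~4.8 and Theorem~5.3]{Ram26}, the closest earlier results, from which we take the model. We know of no earlier estimate of the amplification in that model without freezing.

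\runin{Feedback from the order book}
Hawkes processes have been coupled to the state of an order book in \cite{HX19,MP22}, and feedback from prices to cancellations produces liquidity crises in \cite{FBB20}. There the dependence of the order flow on the book or the price is specified by the modeller. Here it is forced by the gradient rule.

\runin{Finite systems at criticality}
Finite size is known to cut off critical cascades in epidemics \cite{ML98,DL06} and in neural avalanches \cite{KHSY26}. In particular, the critical window of the SIS epidemic is the inverse square root of the population \cite{DL06}. Our exponent is the same, and we borrow from this literature the idea of measuring time by accumulated activity. Those cutoffs, however, come from saturation in a Markov process of low dimension, whereas ours comes from differences between horizons on many scales. The gaps also resemble the depletable synaptic resources of \cite{LHG07}, except that activity itself refills them. Lastly, $\eps$ is the ratio of learning rate to batch size that sets the noise of stochastic gradient descent \cite{JKA17}.

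\subsection{Outline}
Section~\ref{sec:setting} recalls the protocol and reduces it to one gap per desk. Section~\ref{sec:loss} derives a balance of self-excitation in which the book appears as a loss. Section~\ref{sec:distance} states and proves the two theorems. Section~\ref{sec:rough} draws the consequences for cascades and for the rough limit.

\section{Setting: the gaps of the desks}\label{sec:setting}

We recall the protocol (Section~\ref{sec:protocol}), pass to a small imbalance (Section~\ref{sec:gaps}) and fix the range of the parameters (Section~\ref{sec:regime}).

\subsection{The market protocol}\label{sec:protocol}
We follow \cite[Section~2 and Assumption~3.2]{Ram26} with the trend coefficient $\Pi=0$. There are $K$ clusters, with horizons and volumes
\[
 \tau_k=\tau_1\Omega^{k-1},\qquad w_k=\frac{\tau_k^{-\alpha}}{\sum_{l=1}^K\tau_l^{-\alpha}} .
\]
Cluster $k$ has $N$ desks on each side $\sigma=\pm1$ of the book. Each of these desks holds $L$ orders of volume $w_k/(NL)$. The orders start at distances $x^*_1,\dots,x^*_L>0$ from the mid price, so that the two sides are balanced. Their targets are $x^*_j+\sigma\mu$, where $\mu>0$ is the imbalance of the targets. Without an imbalance nothing would ever move. Let $Z^\sigma$ be the volume of side $\sigma$, with an order at distance $x$ weighted by $e^{-x/\ell}$.

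Each step lasts the time $\gamma$ and has three parts.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each desk $i$ of cluster $k$ acts independently with probability $p_k=\min\{p_0+\beta U_k,1\}$. We write $\xi_i(n)$ for the indicator that it acts in step $n$. An acting desk moves its orders the fraction $\gamma$ of the way to their targets. The size $I_n$ of the updates is $\gamma\bar c$ times the sum, over the acting desks, of the absolute changes that they cause in $Z^\pm$.
\item The mid price moves by $\theta=-\gamma\bar c\,(Z^+-Z^-)$, and each distance $x$ on side $\sigma$ becomes $\max\{x-\sigma\theta,0\}$.
\item Each estimate $U_k$, initially zero, becomes $U_k+(\gamma/\tau_k)(I_n-U_k)$.
\end{enumerate}
We write $\F_n$ for the $\sigma$-algebra generated by the indicators before step $n$.

\subsection{A small imbalance}\label{sec:gaps}
As long as no order reaches the mid price, all orders of a desk are equally far from their targets. We write their distances as $x^*_j+\sigma_i\mu(1-\tilde G_i)$ and call $\tilde G_i$ the \emph{gap} of desk $i$. For a desk of cluster $k$ let $\varpi_i=w_k/(2N)$, so that $\sum_i\varpi_i=1$. Further, let
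\[
 z=\frac1L\sum_{j=1}^Le^{-x^*_j/\ell},\qquad \lambda=\frac{2\bar c\,z}{\ell},\qquad a=\beta\gamma^2\lambda\mu .
\]
The \emph{gap dynamics} start from $\tilde G_i=1$ and $y_k=0$, and evolve as
\begin{equation}\label{eq:model}
\begin{aligned}
 s_n&=\gamma\sum_i\varpi_i\,\xi_i(n)\,\tilde G_i(n),&\qquad \tilde G_i(n+1)&=\bigl(1-\gamma\xi_i(n)\bigr)\tilde G_i(n)+m_n,\\
 b_n&=1-\sum_i\varpi_i\,\tilde G_i(n),& y_k(n+1)&=(1-\gamma/\tau_k)\,y_k(n)+s_n,\\
 m_n&=\gamma\lambda\,(b_n+s_n),& p_k(n)&=\min\{p_0+a\,u_k(n),1\},\quad u_k=y_k/\tau_k .
\end{aligned}
\end{equation}
Here $s_n$ is the size of the updates, $b_n$ the current imbalance of the book, and $m_n$ the move of the mid price. We write $S_n=\sum_{l<n}s_l$ and $M_n=\sum_{l<n}m_l$.

\begin{proposition}[Small imbalance]\label{prop:small}
Fix a number of steps and all parameters other than $\mu$ and $\beta$. Let $\mu\to0$ with $a$ fixed. Then for small $\mu$ no order reaches the mid price, and $I_n/(\gamma\lambda\mu)$, $\theta/\mu$ and $U_k/(\gamma^2\lambda\mu)$ converge to $s_n$, $m_n$ and $u_k$, jointly in law and with all moments.
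\end{proposition}

Our bounds for \eqref{eq:model} thus hold for the protocol itself, up to a factor of two, once $\mu$ is below a threshold. This threshold depends on the other parameters and on the number of steps.

\begin{proof}
An action multiplies the gap of the desk by $1-\gamma$, and a move of the mid price adds $\theta/\mu$ to every gap. As $\sum_i\sigma_i\varpi_i=0$, for bounded gaps we have
\[
 Z^+-Z^-=2z\sum_i\sigma_i\varpi_i\,e^{\sigma_i\mu(\tilde G_i-1)/\ell}=\frac{2z\mu}{\ell}\sum_i\varpi_i(\tilde G_i-1)+O(\mu^2).
\]
In the same way, an action of desk $i$ adds $\gamma^2\lambda\mu\,\varpi_i\tilde G_i+O(\mu^2)$ to $I_n$. Fix one of the finitely many sequences of indicators. By induction on the step, the rescaled quantities stay bounded and converge to those of \eqref{eq:model}, and all distances converge to the $x_j^*>0$. Since $\beta U_k\to au_k$, the probability of the sequence converges as well.
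\end{proof}

Let $G_k$ be the mean of the $2N$ gaps of cluster $k$, and let $g_k=G_k-1$. For a quantity $f_k$ indexed by the clusters we write $\av f=\sum_kw_kf_k$. Then
\[
 \E[s_n\mid\F_n]=\gamma\av{pG},\qquad \av g=-b_n .
\]
In the notation of \cite[Section~4.1]{Ram26}, the size of the updates per unit activity is $\kappa_k=\gamma^2\lambda\mu\,G_k$. The \emph{frozen book} replaces every gap by one, and $a$ is the norm $\|\phi\|$ of its kernel.

\subsection{The regime}\label{sec:regime}
\begin{assumption}[Regime]\label{ass:regime}
The constants $\alpha\in(0,1)$, $\Omega>1$, $\lambda>0$ and $\tau_1\ge\max\{2,1/\lambda\}$ are fixed. The integers $N,K\ge1$ are arbitrary, and
\[
 \gamma\le\gamma_0,\qquad \tfrac9{10}\le a\le1,\qquad 0<p_0\le\frac1{8\lambda+6},\qquad 1\le t\le\tau_K,\qquad n_*=t/\gamma\in\mathbb N .
\]
\end{assumption}

This assumption holds throughout. The small constant $\gamma_0$, the constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha,\Omega,\lambda,\tau_1$, and on the constant $B$ below where it is used. We write $S_*=S_{n_*}$ and $M_*=M_{n_*}$, and we set
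\[
 \eps=\frac{\gamma}{2N},\qquad \chi=\chi(t)=\frac{\E S_*}{p_0\,t},\qquad \bar S=\E S_*+p_0t .
\]
We call $\chi$ the \emph{amplification}. For fixed $\Omega$, the rough limit of \cite[Theorem~5.3]{Ram26} at the time scale $t$ requires $p_0\asymp\eps t^{\alpha-1}$. We say that \emph{information is scarce} if, for a fixed $B>0$,
\begin{equation}\label{eq:scarce}
 p_0\le B\,\eps\,t^{\alpha-1}.
\end{equation}

A quantity without a time argument is evaluated at step $n$, and $\Delta f=f(n+1)-f(n)$. Sums $\sum_n$ run over $0\le n<n_*$ unless we indicate otherwise.

\section{From the order book to a loss of self-excitation}\label{sec:loss}

Every update is stored in the moving averages and later released as activity. We first collect bounds on what is stored (Section~\ref{sec:stored}). We then show that the book only ever takes from it (Section~\ref{sec:balance}), and that the noise in this balance cannot vanish (Section~\ref{sec:noise}).

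\subsection{Stored excitation}\label{sec:stored}
Let $Y_n=\av{y(n)}$ denote the stored excitation, and let
\[
 \pi_k=\gamma p_k,\qquad \tilde y_k=y_k-b,\qquad \zeta_k=\eps\sum_{i\text{ in cluster }k}(\xi_i-p_k)\,\tilde G_i,\qquad \nu_n=\av{\zeta^2}.
\]
The $\zeta_k$ are independent and centered given $\F_n$. From \eqref{eq:model} we obtain
\begin{equation}\label{eq:steps}
 s=\av{\pi G+\zeta},\qquad \Delta b=s-m,\qquad \Delta g_k=m-\pi_kG_k-\zeta_k,\qquad \Delta\tilde y_k=m-\gamma u_k .
\end{equation}
Moreover, $w_k\asymp\tau_k^{-\alpha}$. Summing two geometric series and using $0<\alpha<1$, we find
\begin{equation}\label{eq:tail}
 \av{\min\{1,\tau/h\}}\lesssim h^{-\alpha},\qquad h>0 .
\end{equation}

\begin{lemma}[Elementary bounds]\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At every step, $\tilde G_i\ge0$, $0\le b\le1$, $\gamma\lambda b\le m\le\gamma\lambda$, $\tilde y_k\ge0$ and $S_n=M_n+b_n$.
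\item At every step, $u_k\le1$ and $p_k=p_0+au_k\le1-1/(8\lambda+6)$.
\item $Y_{n_*}\gtrsim t^{-\alpha}S_*$, $\ \gamma\sum_{n\le n_*}Y_n\lesssim t^{1-\alpha}S_*$, and $\sum_n\av\pi\le p_0t+S_*$.
\item $\E\sum_n\nu_n\le2\eps\,\E S_*$.
\end{enumerate}
\end{lemma}

By (i), the mid price never moves back and stays within one of the total size of the updates. It can therefore serve as a clock that measures activity.

\begin{proof}
Part (i) follows by induction from $0\le s\le\gamma(1-b)$ and $b_{n+1}=(1-\gamma\lambda)(b_n+s_n)$. For $y_k\ge b$ we use $1/\tau_k\le\lambda$.

For (ii), the bound $\gamma b\le\gamma-s$ gives $m\le\lambda(\gamma-s)+\gamma\lambda s$. With $s=m+\Delta b$ and $\gamma\lambda\le1/4$, we get $(\lambda+\frac34)s_l\le\gamma\lambda+b_{l+1}-b_l$. We multiply by $(1-\gamma/\tau_k)^{n-1-l}$ and sum over $l<n$. After summation by parts, the terms with $b$ contribute at most $b_n\le1$. Hence $(\lambda+\frac34)y_k\le\lambda\tau_k+1$. As $\tau_k\ge2$, this gives $u_k\le1-1/(4\lambda+3)$.

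For (iii), recall that $y_k(n)=\sum_{l<n}(1-\gamma/\tau_k)^{n-1-l}s_l$. The first cluster with $\tau_k\ge t$ has $y_k(n_*)\gtrsim S_*$ and $w_k\gtrsim t^{-\alpha}$. Further, $\gamma\sum_{n\le n_*}y_k(n)\le\min\{\tau_k,t\}S_*$, which yields the other two claims by \eqref{eq:tail} and (ii).

For (iv), we have $\tilde G_i(n+1)^2\le(1-\gamma\xi_i)^2\tilde G_i^2+2m\,\tilde G_i(n+1)$ and $\E[(1-\gamma\xi_i)^2\mid\F_n]\le1-\pi_{k(i)}$, where $k(i)$ is the cluster of desk $i$. Summing over desks and steps, and using $\sum_i\varpi_i\tilde G_i\le1$ and $\sum_i\varpi_i\tilde G_i^2\ge(1-b)^2$, we obtain
\[
 \E\sum_n\sum_i\varpi_i\pi_{k(i)}\tilde G_i^2\le1-\E(1-b_{n_*})^2+2\,\E M_*\le2\,\E S_* .
\]
Lastly, $\E[\nu_n\mid\F_n]\le\eps\sum_i\varpi_i\pi_{k(i)}\tilde G_i^2$.
\end{proof}

\subsection{The balance}\label{sec:balance}
By \eqref{eq:steps} and Lemma~\ref{lem:basic}(ii), the stored excitation evolves as
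\begin{equation}\label{eq:Y}
 \Delta Y=\gamma p_0-(1-a)\gamma\av u+\av{\pi g}+\av\zeta .
\end{equation}
Freezing the book removes the term $\av{\pi g}$. This term has no sign at a given step, but it becomes negative once we assign a suitable energy to the gaps. For $G\ge0$ and $g=G-1$, let
\[
 \Psi(G)=2g-4\ln\Bigl(1+\frac g2\Bigr),\qquad j(G)=\frac{g^2}{1+G}.
\]
We chose $\Psi$ such that
\begin{equation}\label{eq:psi}
 \Psi'=g-j,\qquad G\,\Psi'=g+j .
\end{equation}
We will also use $|\Psi'|\le2$ and $\Psi''=4/(1+G)^2$, as well as the elementary bounds
\begin{equation}\label{eq:elem}
 0\le\Psi\le2\min\{g^2,|g|\}\le6j,\qquad |g|\le j+2\sqrt j,\qquad G\le3+j,\qquad 1\le2G+6j .
\end{equation}
With $j_k=j(G_k)$, we define the energy of the book, a martingale and the \emph{loss} by
\[
 \HH_n=\av{\Psi(G)},\qquad W_n=\sum_{l<n}\bigl\langle\bigl(1-\Psi'(G(l))\bigr)\zeta(l)\bigr\rangle,
\]
\[
 D_n=\av{j\,(m+\pi)}+mb+(1-a)\gamma\av u+\gamma\av{u^2}.
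\]
The first term of $D_n$ is the friction caused by unequal gaps. Lastly, let
\[
 \Phi_n=Y_n+\HH_n+\frac{1}{6\lambda}\av{\tilde y^2/\tau}.
\]
As $\tilde y_k/\tau_k\le1$, we have $Y\le\Phi\lesssim Y+\HH$. The last terms of $D$ and $\Phi$ only serve to absorb errors caused by the discrete steps.

\begin{proposition}[Balance of self-excitation]\label{prop:balance}
At every step,
\begin{gather}
 \bigl|\Delta(Y+\HH)-\Delta W\bigr|+m^2/\gamma\lesssim\gamma p_0+D+\nu,\label{eq:twosided}\\
 \Delta\Phi\le2\gamma p_0-cD+\Delta W+C\nu.\label{eq:onesided}
\end{gather}
Consequently, for every stopping time $\sigma\le n_*$,
\begin{equation}\label{eq:budget}
 \E\Phi_\sigma+\E\sum_nD_n+\E|W_{n_*}|+(1-a+t^{-\alpha})\,\E S_*\lesssim p_0t+\eps\,\E S_* .
\end{equation}
\end{proposition}

Up to a term of order $\eps$ per unit of activity, all losses must thus be paid for by outside information.

\begin{proof}
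By Taylor's formula, $\Delta\Psi(G_k)=\Psi'(G_k)(m-\pi_kG_k-\zeta_k)+R_k$. Since $G_k(n+1)\ge G_k/2$, we have $\Psi''\le16/(1+G_k)^2$ between the two values, so that $0\le R_k\le24(m^2+\pi_k^2+\zeta_k^2)$. We insert \eqref{eq:psi} and $\av g=-b$ and add \eqref{eq:Y}. The term $\av{\pi g}$ cancels, which leaves
\begin{equation}\label{eq:identity}
 \Delta(Y+\HH)=\gamma p_0-\av{j\,(m+\pi)}-mb-(1-a)\gamma\av u+\Delta W+\av R .
\end{equation}
To bound the remainder, note that $\av{\pi^2}\le2\gamma(\gamma p_0+D)$. By the Cauchy--Schwarz inequality, $\av G\le1$ and $G\le3+j$,
\[
 s^2\le2\av{\pi^2G}+2\nu\lesssim\gamma(\gamma p_0+D)+\nu,\qquad
 \frac{m^2}{\gamma}\le2\gamma\lambda^2(b^2+s^2)\le2\lambda\,mb+2\gamma\lambda^2s^2 .
\]
Hence $\av R\lesssim\gamma(\gamma p_0+D)+\nu$, and \eqref{eq:twosided} follows.

Next, $0\le\tilde y_k(n+1)\le(1-\gamma/\tau_k)\tilde y_k+m$, so convexity gives $\Delta(\tilde y_k^2/\tau_k)\le-\gamma(\tilde y_k/\tau_k)^2+m^2/\gamma$. With $u_k^2\le2(\tilde y_k/\tau_k)^2+2\lambda^2b^2$ and $\gamma\lambda b\le m$, we obtain
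\[
 \Delta\av{\tilde y^2/\tau}\le-\tfrac12\gamma\av{u^2}+3\lambda\,mb+2\gamma\lambda^2s^2 .
\]
Dividing by $6\lambda$ and adding \eqref{eq:identity} proves \eqref{eq:onesided} for small $\gamma_0$.

We now sum \eqref{eq:onesided} from $\Phi_0=0$. Optional stopping and Lemma~\ref{lem:basic}(iv) bound the first two terms of \eqref{eq:budget}. For the third, $\E|W_{n_*}|=2\,\E W_{n_*}^-$ and $W_{n_*}\ge-2p_0t-C\sum_n\nu_n$. For the fourth we use Lemma~\ref{lem:basic}(iii) and $S_*=Y_{n_*}+\gamma\sum_n\av u$.
\end{proof}

\subsection{The noise}\label{sec:noise}
Friction arises only if something keeps the gaps unequal. The next lemma shows that the first cluster alone gives $W$ fluctuations of order $\sqrt\eps$ per unit of its activity.

\begin{lemma}[The noise does not vanish]\label{lem:noise}
Let $\sigma\le\sigma'\le n_*$ be stopping times. Let $\sigma_1$ be the minimum of $\sigma'$ and the first step $n\ge\sigma$ with $|g_1(n)|>1/4$. Then
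\begin{equation}\label{eq:noise}
 \E\Bigl[\min\Bigl\{1,\sum_{\sigma\le n<\sigma_1}\pi_1\Bigr\}\Bigm|\F_\sigma\Bigr]\lesssim\eps^{-1/2}\,\E\bigl[|W_{\sigma'}-W_\sigma|\bigm|\F_\sigma\bigr].
\end{equation}
In particular,
\begin{equation}\label{eq:smallS}
 \E\min\{1,S_*\}\lesssim\eps^{-1/2}\bigl(p_0t+\eps\,\E S_*\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We test $W$ against a bounded martingale. Let $\vartheta=\eps\sum_{i\text{ in cluster }1}(\xi_i-p_1)$, and let $\hat\vartheta$ be $\vartheta$ clipped to $[-\sqrt\eps,\sqrt\eps]$. Given $\F_n$, we have $\E\vartheta^2=\eps\pi_1(1-p_1)$ and $\E\vartheta^4\le(\eps^2+3\eps\gamma)\,\E\vartheta^2$. Since $\vartheta\hat\vartheta\ge\vartheta^2-\vartheta^4/\eps$, it follows that $\E[\vartheta\hat\vartheta\mid\F_n]\gtrsim\eps\pi_1$. The indicators of the first cluster are exchangeable and independent of the others. Hence
\[
 \operatorname{Cov}(\Delta W,\hat\vartheta\mid\F_n)=w_1\bigl(1-\Psi'(G_1)\bigr)\,G_1\,\E[\vartheta\hat\vartheta\mid\F_n]\gtrsim\eps\pi_1\qquad\text{if }|g_1|\le\tfrac14 .
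\]
Let $W'_n=\sum_{\sigma\le l<n}(\hat\vartheta_l-\E[\hat\vartheta_l\mid\F_l])$. Let $\sigma_2$ be the minimum of $\sigma_1$ and the first step with $|W'_n|>\sqrt\eps$, and let $A=\sum_{\sigma\le n<\sigma_2}\pi_1$. Then $|W'_{\sigma_2}|\le3\sqrt\eps$. Given $\F_\sigma$, we therefore have
\[
 \eps\,\E A\lesssim\E\bigl[(W_{\sigma'}-W_\sigma)W'_{\sigma_2}\bigr]\le3\sqrt\eps\,\E|W_{\sigma'}-W_\sigma|,\qquad
 \PP(\sigma_2<\sigma_1)\le\frac{\E(W'_{\sigma_2})^2}{\eps}\le\E A .
\]
The left side of \eqref{eq:noise} is at most $\E A+\PP(\sigma_2<\sigma_1)$, which proves \eqref{eq:noise}.

For \eqref{eq:smallS} we take $\sigma=0$ and $\sigma'=n_*$. By \eqref{eq:model}, $|g_1(n)|\le S_n/w_1$, so either $\sigma_1=n_*$ or $S_{\sigma_1}\ge w_1/4$. Thus $\min\{1,S_*\}\lesssim\min\{1,S_{\sigma_1}\}$. Moreover,
\[
 S_{\sigma_1}=y_1(\sigma_1)+\gamma\sum_{n<\sigma_1}u_1\lesssim\Phi_{\sigma_1}+\sum_{n<\sigma_1}\pi_1 .
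\]
The claim now follows from \eqref{eq:noise} and \eqref{eq:budget}.
\end{proof}

\section{Distance from the threshold}\label{sec:distance}

We state the two theorems in Section~\ref{sec:statements} and bound the amplification from below in Section~\ref{sec:lower}. The bound from above combines a pathwise estimate (Section~\ref{sec:cost}) with a random choice of one move of the mid price (Section~\ref{sec:typical}).

\subsection{The amplification}\label{sec:statements}
For the frozen book with a linear response, \eqref{eq:Y} gives $a\,\E Y_n+(1-a)\E S_n=p_0\gamma n$. By the bounds in Lemma~\ref{lem:basic}(iii), its amplification is of order $1/(1-a+t^{-\alpha})$. The moving book adds one term.

\begin{theorem}[Square-root law]\label{thm:main}
For every $B>0$ there are $\gamma_0,c,C>0$ such that, under Assumption~\ref{ass:regime} and \eqref{eq:scarce},
\[
 \frac{c}{1-a+t^{-\alpha}+\sqrt\eps}\le\chi(t)\le\frac{C}{1-a+t^{-\alpha}+\sqrt\eps}.
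\]
\end{theorem}

Raising the norm from $1-\sqrt\eps$ to one thus changes the mean order flow by at most a constant factor.

\begin{theorem}[A bound without scarcity]\label{thm:all}
There are $\gamma_0,C>0$ such that, under Assumption~\ref{ass:regime},
\[
 \chi(t)\le\frac{C}{1-a+t^{-\alpha}+\eps^{1/(1+\alpha)}} .
\]
\end{theorem}

The following heuristic explains the exponents and is not used in the proofs. Suppose that the mid price needs the time $h$ to move by one. During this move the noise changes the stored excitation by about $\sqrt\eps$. The clusters that retain this change have horizons of order $h$ or more, and thus a volume of order $h^{-\alpha}$. Their gaps change by $\sqrt\eps\,h^\alpha$, which causes the loss $\eps h^\alpha$. This loss grows with $h$ until the gaps change by order one. That happens at the time
\[
 T_c=\eps^{-1/(2\alpha)},
\]
where the loss is $\sqrt\eps$. Faster moves are cheaper, but they need more stored excitation than scarce information can sustain. Without scarcity, their speed is still limited by the term $mb$, which costs about $1/h$ per move. The minimum of $\eps h^\alpha+1/h$ is of order $\eps^{1/(1+\alpha)}$.

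\subsection{Scarce information}\label{sec:lower}
By \eqref{eq:steps}, the gap and the memory of a cluster are filled by the same moves and drained at almost the same rate. Their difference $Q_k=\tilde y_k-g_k$ satisfies
\begin{equation}\label{eq:Q}
 \Delta Q_k=\pi_kg_k+\zeta_k+\gamma p_0-(1-a)\gamma u_k,\qquad \av Q=Y .
\end{equation}
We compare it with the solution of
\begin{equation}\label{eq:q}
 q_k(n+1)=(1-\pi_k)\,q_k-(1-a)\pi_k+\gamma p_0+a\zeta_k,\qquad q_k(0)=0 .
\end{equation}

\begin{lemma}[Comparison]\label{lem:q}
We have $q_k\le aQ_k$ at every step. Under \eqref{eq:scarce}, each of
\[
 \E\sum_n\av{\pi q^2}\qquad\text{and}\qquad\gamma p_0\,\E\sum_n\av{q^-}
\]
is at most $\bigl((1-a)^2+C\eps\bigr)\bar S$.
\end{lemma}

\begin{proof}
We insert $a\gamma u_k=\pi_k-\gamma p_0$ and $g_k=\tilde y_k-Q_k$ into \eqref{eq:Q}. This shows that $aQ_k$ solves \eqref{eq:q} with the additional term $a\pi_k\tilde y_k\ge0$, which proves the first claim. In particular, $\av q\le Y$.

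Now fix a cluster and let $v=(1-\pi)q-\pi(1-a)$. By convexity, $v^2\le(1-\pi)q^2+\pi(1-a)^2$. With $(v+\gamma p_0)^2\le v^2+2\gamma p_0(v+\gamma p_0)$, we obtain
\[
 \E[\Delta(q^2)\mid\F_n]\le-\pi q^2+\pi(1-a)^2+\E\bigl[2\gamma p_0\,q(n+1)+\zeta^2\bigm|\F_n\bigr].
\]
We average over the clusters and sum over the steps. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:scarce},
\begin{equation}\label{eq:p0Y}
 \gamma p_0\sum_{n\le n_*}\E Y_n\lesssim p_0t^{1-\alpha}\,\E S_*\lesssim\eps\,\E S_* .
\end{equation}
Together with Lemma~\ref{lem:basic}(iii) and (iv), this bounds the first sum.

For the second sum we use the convex function $f(q)=(q^-)^2$, whose derivative is $2$-Lipschitz. We have $f(v)\le f(q)+\pi(1-a)^2$ and $f(v+\gamma p_0)\le f(v)-2\gamma p_0(v+\gamma p_0)^-$. Further, $(v+\gamma p_0)^-\ge q^-/2-\gamma p_0$. Hence
\[
 \E[\Delta f(q)\mid\F_n]\le-\gamma p_0\,q^-+2\gamma^2p_0^2+\pi(1-a)^2+\E[\zeta^2\mid\F_n].
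\]
We sum as before and use $p_0\le B\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Summing \eqref{eq:q} up to a step $n\le n_*$, we obtain
\[
 p_0\gamma n=\E\av{q(n)}+(1-a)\,\E\sum_{l<n}\av\pi+\E\sum_{l<n}\av{\pi q}\le\E Y_n+\bigl(2(1-a)+C\sqrt\eps\bigr)\bar S .
\]
Here we used the Cauchy--Schwarz inequality, Lemma~\ref{lem:q} and $\E\sum_l\av\pi\le\bar S$. We average over $n=1,\dots,n_*$ and apply Lemma~\ref{lem:basic}(iii), which gives
\[
 \tfrac12p_0t\le Ct^{-\alpha}\,\E S_*+\bigl(2(1-a)+C\sqrt\eps\bigr)\bigl(\E S_*+p_0t\bigr).
\]
For small $\gamma_0$ we have $2(1-a)+C\sqrt\eps\le1/4$, and the bound follows.
\end{proof}

Scarcity also limits the losses that can occur while much excitation is stored.

\begin{lemma}[Weighted loss]\label{lem:weighted}
Under \eqref{eq:scarce}, if $1-a\le\sqrt\eps$, then $\ \E\sum_n\min\{Y_n,1\}\,D_n\lesssim\eps\,\bar S$.
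\end{lemma}

\begin{proof}
Let $\varphi(v)=\int_0^{v^+}\min\{r,1\}\,dr$. This function is convex and nondecreasing, and both $\varphi$ and $\varphi'$ are $1$-Lipschitz. By \eqref{eq:onesided} and $(\Delta W)^2\le9\nu$,
\[
 \varphi(\Phi_{n+1})+c\,\varphi'(\Phi_{n+1})D_n\le\varphi(\Phi_{n+1}+cD_n)\le\varphi(\Phi_n)+\varphi'(\Phi_n)(2\gamma p_0+\Delta W)+4\gamma^2p_0^2+C\nu .
\]
Since $\Phi_{n+1}\ge Y_{n+1}\ge Y_n/2$, summing over the steps gives
\[
 \E\sum_n\min\{Y_n,1\}\,D_n\lesssim\gamma p_0\,\E\sum_n\Phi_n+\eps\,\bar S .
\]
By \eqref{eq:elem} and $\av g=-b$, we have $\HH\le2\av{|g|}=4\av{g^+}+2b$. Further, $b\le Y$, and $g_k=\tilde y_k-Q_k\le y_k+q_k^-/a$ by Lemma~\ref{lem:q}. Thus $\Phi\lesssim Y+\av{q^-}$. The claim follows from \eqref{eq:p0Y} and Lemma~\ref{lem:q}.
\end{proof}

\subsection{The cost of a fluctuation}\label{sec:cost}
We now show that $Y+\HH$ cannot change during a move of the mid price without a loss. The argument holds path by path and assumes no regularity of the speed of the mid price. In this subsection the constants may also depend on a number $\rho\in(0,1/4]$.

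A \emph{block} consists of steps $n_1<n_2\le n_3<n_4\le n_*$ with
\[
 M_{n_2}-M_{n_1}\ge\rho,\qquad M_{n_4}-M_{n_3}\ge\rho,\qquad M_{n_4}-M_{n_1}\le2 .
\]
We write $\avg_1$ and $\avg_2$ for the averages over the steps in $J_1=[n_1,n_2)$ and $J_2=[n_3,n_4)$. Let $h=\gamma\min\{n_2-n_1,n_4-n_3\}$ be the shorter of the two durations. For each cluster, let
\begin{align*}
 d^{\,0}_k&=\sum_{n_1\le n<n_4}j_k\,(m+\pi_k)+\sum_{l=1}^4j_k(n_l),&
 z_k&=\max_{n_1\le n\le n'\le n_4}\Bigl|\sum_{n\le l<n'}\zeta_k(l)\Bigr|,\\
 d_k&=d^{\,0}_k+z_k^2+r^2,&
 r&=\gamma p_0(n_4-n_1)+(1-a)+1/h .
\end{align*}
We set $\eta_k=d_k+\sqrt{d_k}$ and call $\DD=\av d$ the \emph{cost} of the block. Since $\gamma\lambda b\le m$,
\begin{equation}\label{eq:avgb}
 \avg_lb\lesssim1/h\le\eta_k\qquad\text{for }l=1,2\text{ and every }k.
\end{equation}

\begin{lemma}[One cluster in a block]\label{lem:cluster}
There is $d_*>0$ such that the following hold for every block, every cluster $k$ and every $n\in[n_1,n_4]$.
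\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|Q_k(n)-Q_k(n_1)|\lesssim\eta_k$, and $|g_k(n_l)|+|\tilde y_k(n_l)-\tilde y_k(n_1)|\lesssim\eta_k$ for $l=1,\dots,4$.
\item $\min\{|g_k(n)|^3,|g_k(n)|\}\lesssim d_k$.
\item If $\tau_k\ge h$ and $d_k\le d_*$, then $u_k(n)\ge\rho/(4h)$.
\item If $\tau_k\ge h$, then $\avg_l|g_k|\lesssim\eta_k$ for $l=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$. Unmarked sums run over $[n_1,n_4)$.

For (i), \eqref{eq:elem} gives $|g(n_l)|\lesssim\eta$. By \eqref{eq:steps}, $\sum\pi G\le2+|g(n_1)|+|g(n_4)|+z\lesssim1+d$. Using \eqref{eq:elem} twice more, we obtain
\[
 \sum\pi\lesssim1+d,\qquad \sum\pi|g|\le\sum\pi j+2\Bigl(\sum\pi\sum\pi j\Bigr)^{1/2}\lesssim\eta .
\]
As $\gamma u\le\pi/a$, equation \eqref{eq:Q} now gives the bound on $Q$. The bound on $\tilde y=Q+g$ follows.

For (ii), let $\omega=|g(n)|$. If $\omega\le4z$ or $\omega\le2|g(n_4)|$, the claim follows from $z^2+j(n_4)\le d$ and \eqref{eq:elem}. Otherwise we distinguish two cases. If $g(n)=\omega$, let $n'\le n_4$ be the first later step with $g(n')<\omega/2$. By \eqref{eq:steps}, the sum of $\pi G$ over $[n,n')$ is at least $\omega/2-z\ge\omega/4$. On this interval $j/G\gtrsim\min\{\omega^2,1\}$, so that $d\gtrsim\omega\min\{\omega^2,1\}$. If $g(n)=-\omega$, then $\omega\le1$, and we let $n'\le n_4$ be the first later step with $g(n')>-\omega/2$. The sum of $m$ over $[n,n')$ is at least $\omega/4$. On this interval $j\ge\omega^2/8$, so that $d\gtrsim\omega^3$.

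For (iii), we sum $\gamma u=m-\Delta\tilde y$ over the shorter of $J_1$ and $J_2$. By (i), the result is at least $\rho/2$ if $d_*$ is small. The average of $y$ over this interval is thus at least $\rho\tau/(2h)$. By (i) and (ii), $\tilde y=Q+g$ varies by at most $Cd^{1/3}$ over the block. With \eqref{eq:avgb} and $\tau\ge h$, we conclude that for small $d_*$
\[
 y(n)\ge\tilde y(n)\ge\frac{\rho\tau}{2h}-Cd^{1/3}\ge\frac{\rho\tau}{4h}.
\]

For (iv), if $d>d_*$, then (ii) gives $|g(n)|\lesssim d$ at every step. If $d\le d_*$, then (iii) gives $\avg_l|g|\le(4/\rho)\sum\gamma u|g|\lesssim\sum\pi|g|\lesssim\eta$.
\end{proof}

\begin{proposition}[Cost of a fluctuation]\label{prop:cost}
Consider a block with $h\ge\tau_1$. Let $\mathcal O$ be the difference between the largest and the smallest value of $Y+\HH$ on $[n_1,n_4]$. Then
\[
 \bigl|\avg_2(Y+\HH)-\avg_1(Y+\HH)\bigr|\lesssim\DD+\sqrt{\DD\,(h^{-\alpha}+\mathcal O)} .
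\]
\end{proposition}

The factor $h^{-\alpha}$ is the volume of the clusters that are slower than the move. The fast clusters hold almost all of the volume, but they cannot carry the change.

\begin{proof}
\emph{The stored excitation.} If $\tau_k\ge h$, then $y_k=b+Q_k+g_k$, Lemma~\ref{lem:cluster}(i) and (iv), and \eqref{eq:avgb} give
\begin{equation}\label{eq:slow}
 |\avg_2y_k-\avg_1y_k|\lesssim\eta_k .
\end{equation}
Let $V_l=\avg_lm/\gamma$ be the mean speed of the mid price on $J_l$. Averaging $\gamma u_k=m-\Delta\tilde y_k$ and using Lemma~\ref{lem:cluster}(i), we find for every cluster
\begin{equation}\label{eq:fast}
 |\avg_ly_k-\tau_kV_l|\lesssim\frac{\tau_k}{h}\,\eta_k .
\end{equation}
As $\tau_1\le h\le\tau_K$, there is a cluster $k_0$ with $h\le\tau_{k_0}\le\Omega h$. Both bounds apply to it, so that $|V_2-V_1|\lesssim\eta_{k_0}/h$. For $\tau_k<h$, the bound \eqref{eq:fast} then gives $|\avg_2y_k-\avg_1y_k|\lesssim(\tau_k/h)(\eta_k+\eta_{k_0})$. We sum over the clusters and use \eqref{eq:tail}, $w_{k_0}\asymp h^{-\alpha}$ and the Cauchy--Schwarz inequality, which yields
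\begin{equation}\label{eq:Ybound}
 |\avg_2Y-\avg_1Y|\lesssim\av{\min\{1,\tau/h\}\,\eta}\lesssim\DD+\sqrt{\DD\,h^{-\alpha}} .
\end{equation}

\emph{The energy.} Let $e_k(n)=\tilde y_k(n)-\tilde y_k(n_1)$. By Lemma~\ref{lem:cluster}(i), $|g_k-e_k|\le C\eta_k$. If $|g_k|\le2C\eta_k$, then $\min\{g_k^2,|g_k|\}\lesssim d_k$. Otherwise $|g_k|\le2|e_k|$, and Lemma~\ref{lem:cluster}(ii) gives
\[
 \min\{g_k^2,|g_k|\}=\bigl(|g_k|\min\{|g_k|^3,|g_k|\}\bigr)^{1/2}\lesssim\sqrt{|e_k|\,d_k}.
\]
By \eqref{eq:elem}, at every step of the block we therefore have
\begin{equation}\label{eq:Hbound}
 \HH\lesssim\DD+\sqrt{\DD\,\av{|e|}} .
\end{equation}
We write $\av{|e|}=2\av{e^+}-\av e$, where
\[
 -\av e=Y_{n_1}-Y_n+b_n-b_{n_1}\le\mathcal O+\HH_n+b_n .
\]
Since $\Delta\tilde y_k\le m$, we have $e_k^+\le\min\{2,y_k\}$. For $\tau_k<h$, the bound \eqref{eq:fast} and $V_l\le2/h$ give $\avg_ly_k\lesssim\tau_k/h+d_k$. Hence $\avg_l\av{e^+}\lesssim h^{-\alpha}+\DD$ by \eqref{eq:tail}. Averaging \eqref{eq:Hbound} with Jensen's inequality and \eqref{eq:avgb}, we obtain
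\[
 \avg_l\HH\lesssim\DD+\sqrt{\DD\,\bigl(h^{-\alpha}+\DD+\mathcal O+\avg_l\HH\bigr)} .
\]
Young's inequality absorbs the last term into the left side. Together with \eqref{eq:Ybound}, this proves the claim.
\end{proof}

\subsection{A typical move of the mid price}\label{sec:typical}
If the amplification were too large, the loss per unit of activity would be too small. By Proposition~\ref{prop:cost}, a typical move of the mid price would then carry no noise, which Lemma~\ref{lem:noise} rules out.

\begin{proof}[Proof of Theorem~\ref{thm:all} and of the upper bound in Theorem~\ref{thm:main}]
Let $\delta=\sqrt\eps$ for Theorem~\ref{thm:main} and $\delta=\eps^{1/(1+\alpha)}$ for Theorem~\ref{thm:all}. In both cases $\eps\le\delta\le\sqrt\eps$. By \eqref{eq:budget}, $(1-a+t^{-\alpha})\chi\lesssim1+\eps\chi$. It thus suffices to show that $\delta\chi$ is bounded for some $\gamma_0>0$.

Suppose that it is not. Then there is a sequence of markets with $\gamma\to0$ and $\delta\chi\to\infty$, along which we take all limits. As $\eps=o(\delta)$, the bounds \eqref{eq:budget} and \eqref{eq:smallS} give
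\begin{equation}\label{eq:contra}
 p_0t+\E\sum_n(D_n+\nu_n)=o(\delta)\,\E S_*,\qquad 1-a+t^{-\alpha}=o(\delta),\qquad \E\min\{1,S_*\}=o(\E S_*).
\end{equation}
Since $0\le S_*-M_*\le\min\{1,S_*\}$, we also have $\E M_*\sim\E S_*$.

\runin{Choosing a move}
We choose a path together with a level $x\ge0$ of the mid price, under the probability measure
\[
 \PP^\circ=\frac{\mathbf 1\{x<M_*\}}{\E M_*}\;\PP\otimes dx .
\]
The symbols $o_P$ and $O_P$ refer to $\PP^\circ$. For $v\ge0$, let $\sigma(v)$ be the minimum of $n_*$ and the first step with $M_n>x+v$. For fixed $x$ this is a stopping time, and $\{x<M_*\}\in\F_{\sigma(0)}$. The market therefore keeps its transition probabilities after $\sigma(0)$ under $\PP^\circ$. A step $n<n_*$ lies in $[\sigma(v),\sigma(v'))$ exactly when $x+v<M_n\le x+v'$. Integrating over $x$, we obtain for all random $f_n\ge0$
\begin{equation}\label{eq:palm}
 \E^\circ\sum_{\sigma(v)\le n<\sigma(v')}f_n\le(v'-v)\,\frac{\E\sum_nf_n}{\E M_*}.
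\end{equation}
The event $\mathcal E=\{M_*>x+3\}$ has $\PP^\circ(\mathcal E^c)=\E\min\{3,M_*\}/\E M_*\to0$ by \eqref{eq:contra}. On $\mathcal E$ and for $v\le3$, we have $\sigma(v)-1=n$ exactly when $M_n\le x+v<M_{n+1}$. Hence
\begin{equation}\label{eq:palmpoint}
 \E^\circ\bigl[f_{\sigma(v)-1};\mathcal E\bigr]\le\frac{\E\sum_nm_nf_n}{\E M_*}.
\end{equation}
By Doob's inequality, \eqref{eq:palm} and Lemma~\ref{lem:basic}(iv),
\begin{equation}\label{eq:doob}
 \E^\circ\max_{\sigma(v)\le n\le\sigma(v')}\bigl(W_n-W_{\sigma(v)}\bigr)^2\le C\,(v'-v)\,\eps .
\end{equation}

Fix $\rho\in(0,1/4]$. On $\mathcal E$, let $n_1,\dots,n_4$ be the steps $\sigma(v)-1$ for $v=1,\ 1+2\rho,\ 2,\ 2+2\rho$. As soon as $\gamma\lambda<\rho$, they form a block inside $[\sigma(0),\sigma(3))$.

\runin{The move is cheap}
By \eqref{eq:contra}--\eqref{eq:palmpoint}, both $\av{d^{\,0}}$ and the sum of $\gamma p_0+D_n+\nu_n$ over the block are $o_P(\delta)$. By the Cauchy--Schwarz inequality, $\rho^2/h$ is at most the sum of $m^2/\gamma$ over the block. Thus \eqref{eq:twosided} gives
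\begin{equation}\label{eq:close}
 1/h=o_P(\delta),\qquad \max_{n_1\le n\le n_4}\bigl|(Y+\HH-W)_n-(Y+\HH-W)_{n_1}\bigr|=o_P(\delta).
\end{equation}
In particular, $h\to\infty$ in probability, $r=o_P(\delta)$, and $\mathcal O=O_P(\sqrt\eps)$ by \eqref{eq:doob}. The argument for \eqref{eq:doob} also gives $\av{z^2}=O_P(\eps)$. Altogether,
\[
 \DD=\av{d^{\,0}}+O_P(\eps)=o_P(\delta).
\]

\runin{The move is cheap for its speed}
We claim that
\begin{equation}\label{eq:claim}
 h^{-\alpha}\,\DD=o_P(\eps).
\end{equation}
For Theorem~\ref{thm:all} this is immediate, as $h^{-\alpha}\DD=o_P(\delta^{1+\alpha})$ and $\delta^{1+\alpha}=\eps$.

For Theorem~\ref{thm:main} it suffices to treat $h^{-\alpha}\av{d^{\,0}}$, since $h\to\infty$. By \eqref{eq:contra}, Lemma~\ref{lem:weighted} eventually applies, and $\bar S\sim\E M_*$. With \eqref{eq:palm} and \eqref{eq:palmpoint}, it gives
\[
 \Xi:=\av{d^{\,0}}\min_{n_1\le n\le n_4}\min\{Y_n,1\}=O_P(\eps).
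\]
Fix $R>1$. On the event $\{Rh\ge T_c\}$ we have $h^{-\alpha}\le R^\alpha\sqrt\eps$, so that $h^{-\alpha}\av{d^{\,0}}=o_P(\eps)$ there.

Now consider the event $\{Rh<T_c\}$. By \eqref{eq:contra}, eventually $T_c\le t\le\tau_K$. With probability tending to one there is thus a cluster $k$ with $Rh\le\tau_k\le\Omega Rh$. Its volume satisfies $w_k\gtrsim\sqrt\eps$, so that $d_k\le\DD/w_k=o_P(1)$. Lemma~\ref{lem:cluster}(iii) then shows that throughout the block
\[
 Y_n\ge w_k\tau_ku_k\ge c\,\rho\,R^{1-\alpha}h^{-\alpha},
\]
where $c$ does not depend on $R$. Outside an event of vanishing probability, we therefore have on $\{Rh<T_c\}$
\[
 h^{-\alpha}\av{d^{\,0}}\le\Bigl(\frac{R^{\alpha-1}}{c\rho}+h^{-\alpha}\Bigr)\,\Xi .
\]
Since $\Xi$ does not depend on $R$ and $\alpha<1$, letting $R\to\infty$ proves \eqref{eq:claim}.

\runin{The move carries no noise}
Proposition~\ref{prop:cost}, together with \eqref{eq:claim}, $\DD=o_P(\sqrt\eps)$, $\mathcal O=O_P(\sqrt\eps)$ and \eqref{eq:close}, gives
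\[
 \avg_2W-\avg_1W=o_P(\sqrt\eps).
\]
For $l=1,2$, both $J_l$ and $\sigma(l)$ lie in $[\sigma(l-\rho),\sigma(l+2\rho)]$. By \eqref{eq:doob}, $\E^\circ[(\avg_lW-W_{\sigma(l)})^2;\mathcal E]\le C\rho\eps$, where $C$ does not depend on $\rho$. As $\rho$ is arbitrary, $W_{\sigma(2)}-W_{\sigma(1)}=o_P(\sqrt\eps)$. Its second moment is $O(\eps)$ by \eqref{eq:doob}, so that
\begin{equation}\label{eq:nonoise}
 \E^\circ\bigl|W_{\sigma(2)}-W_{\sigma(1)}\bigr|=o(\sqrt\eps).
\end{equation}

On the other hand, $d_1\le\DD/w_1=o_P(1)$. By Lemma~\ref{lem:cluster}(i) and (ii), both $g_1$ and $\tilde y_1-\tilde y_1(n_1)$ tend to zero in probability, uniformly on the block. The block contains $[\sigma(1),\sigma(2)]$, and
\[
 \sum_{\sigma(1)\le n<\sigma(2)}\pi_1\ge a\sum_{\sigma(1)\le n<\sigma(2)}(m-\Delta\tilde y_1)=1-o_P(1).
\]
We apply \eqref{eq:noise} with $\sigma=\sigma(1)$ and $\sigma'=\sigma(2)$ for each $x$, multiply by $\mathbf 1\{x<M_*\}/\E M_*$ and integrate. The left side tends to one, while the right side tends to zero by \eqref{eq:nonoise}. This is a contradiction.
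\end{proof}

\section{Consequences for roughness}\label{sec:rough}

We apply Theorem~\ref{thm:main} to the response to one update (Section~\ref{sec:response}) and to the rescaled size of the updates (Section~\ref{sec:limit}). These are the two objects through which \cite{Ram26} obtains roughness.

\subsection{Response to one update}\label{sec:response}
Let $\E_i$ refer to \eqref{eq:model} with $p_0=0$, in which desk $i$ is made to act in step $0$. The sizes $\gamma\varpi_i$ of these first updates sum to $\gamma$. Hence
\[
 \mathcal R(t)=\frac1\gamma\sum_i\E_iS_{t/\gamma}
\]
is the mean size of a cascade up to time $t$, per unit size of the update that started it.

\begin{corollary}[Mean size of a cascade]\label{cor:cascade}
For $1\le t\le\tau_K/2$,
\[
 \mathcal R(t)\asymp\frac1{1-a+t^{-\alpha}+\sqrt\eps}.
\]
In particular, $\mathcal R(t)\asymp\sqrt{N/\gamma}$ for $a=1$ and $T_c\le t\le\tau_K/2$.
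\end{corollary}

At $a=1$ the mean cascade of the frozen book grows as $t^\alpha$. In the moving book it grows by at most a constant factor after the time $T_c$, however long the horizons are.

\begin{proof}
Let $p_0\to0$ with everything else fixed. The state does not change before the first action. This action occurs in a given step and by desk $i$ alone with probability $p_0+O(p_0^2)$. Several desks act first together with probability $O(p_0^2)$, and the law of the later steps is continuous in $p_0$. Hence $\chi(t)\to(\gamma/t)\sum_{n=1}^{t/\gamma}\mathcal R(\gamma n)$. As $\mathcal R$ is nondecreasing, $\lim\chi(t)\le\mathcal R(t)\le2\lim\chi(2t)$. We conclude with Theorem~\ref{thm:main} for $B=1$.
\end{proof}

\subsection{The rescaled size of the updates}\label{sec:limit}
For $\alpha\in(1/2,1)$, \cite[Theorem~5.3]{Ram26} considers frozen books at time scales $T\to\infty$, with $\Omega\to1$, $\tau_K/T\to\infty$ and $\gamma/T\to0$. In our notation its further conditions read
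\begin{equation}\label{eq:source}
 T^\alpha(1-a)=a\,\mathcal C_0,\qquad \hat p:=\frac{p_0}{1-a}\to0,\qquad \frac{T(1-a)\,p_0}{a\,\eps\sum_kw_k^2}\to\mathcal C_2,
\end{equation}
with constants $\mathcal C_0,\mathcal C_2>0$. The theorem states that along subsequences the processes
\[
 \mathcal X^T_v=\frac{S_{\lfloor vT/\gamma\rfloor}}{\hat p\,T},\qquad v\in[0,1],
\]
converge in law to the integral of a nonzero rough square-root process with Hurst parameter $\alpha-1/2$. Here $\hat p$ is the mean probability of acting in the frozen book. The product $\hat p\,T$ thus counts how often that book would recover within the time $T$.

\begin{corollary}[Range of the rough limit]\label{cor:rough}
Under Assumption~\ref{ass:regime} with $t=T$, let $1-a\asymp T^{-\alpha}$ and $p_0\asymp\eps\,T^{\alpha-1}$. Then
\[
 \E\,\mathcal X^T_1\asymp\frac1{1+(T/T_c)^\alpha}\asymp\frac1{1+\sqrt{\hat p\,T}} .
\]
In particular, $\E\sup_{v\le1}\mathcal X^T_v\to0$ if and only if $\hat p\,T\to\infty$. Moreover, there is a sequence of protocols as in Section~\ref{sec:protocol} that satisfies \eqref{eq:source}, $\Omega\to1$, $\tau_K/T\to\infty$ and $\gamma\to0$, in which no order reaches the mid price up to time $T$ and the rescaled size of the updates converges to zero.
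\end{corollary}

Fast recovery of the book, which motivates freezing in \cite[Section~4.1]{Ram26}, is thus exactly the condition under which the frozen book predicts the wrong order of magnitude. The rough limit at the time scale $T$ requires $N/\gamma\gtrsim T^{2\alpha}$, whereas \eqref{eq:source} only asks for $N/\gamma\gg T^{2\alpha-1}$.

\begin{proof}
We have $\E\mathcal X^T_1=(1-a)\chi(T)$ and $\hat p\,T\asymp\eps T^{2\alpha}=(T/T_c)^{2\alpha}$, and $\mathcal X^T$ is nondecreasing. The first two claims therefore follow from Theorem~\ref{thm:main}.

For the last claim, fix $\Omega$ and take $N=1$, $\gamma\asymp T^{-\alpha}$ and $\tau_K\ge T^2$. We define $a$ and $p_0$ by the first and the third relation in \eqref{eq:source}, the latter with equality. Then $\hat p\asymp T^{\alpha-1}\to0$ and $\hat p\,T\to\infty$. For $\Omega=1+1/l$ we can thus choose $T\ge l$ such that $\hat p$ and $\E\mathcal X^T_1$ are below $1/l$. By Proposition~\ref{prop:small}, the same holds for the protocol with a sufficiently small $\mu$.
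\end{proof}

\begin{remark}[The loss is not visible in the measured norm]
In \cite{Ram26} the norm is measured as the time average of $\beta\sum_kw_k\kappa_k=a(1-b_n)$, and the stability of this average is offered in support of freezing. Under \eqref{eq:scarce}, the expected time average of $b_n$ is at most $\E M_*/(\lambda t)\lesssim\sqrt\eps\,t^{\alpha-1}$. For large $t$ this is far below the loss $\sqrt\eps$. The mid price pins the mean gap, and the loss sits in the covariance of $p_k$ and $G_k$ across the clusters, which that measurement does not see.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A spread of horizons gives the desks of \cite{Ram26} a power-law memory. We have shown that the same spread makes the order book consume part of the self-excitation. For scarce information the loss acts as an additional distance from the threshold of exact order $\sqrt{\gamma/N}$, for every tail exponent $\alpha\in(0,1)$. It bounds the mean size of cascades and confines the rough limit to times of order at most $(N/\gamma)^{1/(2\alpha)}$. This does not contradict the limit theorem of \cite{Ram26}, which assumes a frozen book, but it shows that this assumption is essential.

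Our proofs do not cover a trend term, an imbalance of order one or a norm above one, so they make no claim about the simulations in \cite{Ram26}. We also leave open whether the exponent in Theorem~\ref{thm:all} is attained, and which process describes the order flow at times of order $T_c$.

\end{document}
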